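\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\s}{\mathbf{s}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Cg}{\mathscr{C}_{\mathrm{auth},\gamma}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Authenticated partial correction over AV-MACs:\\ a parity proof of the symmetrizability converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of a theorem of Koepke, Schnell, St.Pierre, and Beemer: if a $t$-user arbitrarily varying multiple-access channel (AV-MAC) is symmetrizable on a set of more than $t-\lceil\gamma t\rceil$ users, then its $\gamma$ partially correcting authentication capacity region has empty interior. The proof shows that the receiver cannot tell whether those users all sent odd messages or all sent even ones. We then obtain the companion condition on overwritability from the same parity test. Finally, we use parity to show that the two conditions together are not sufficient for nonempty interior when $t=3$ and $0<\gamma\leq 1/3$. All results concern deterministic codes and average error probability.
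\end{abstract}

\begin{IEEEkeywords}
arbitrarily varying multiple-access channel, symmetrizability, authentication, partial correction
\end{IEEEkeywords}

\section{Introduction}

In an arbitrarily varying multiple-access channel (AV-MAC), several senders reach one receiver through a channel whose state is set by an adversary. The channel is \textit{symmetrizable} if the adversary can imitate some of the senders so well that the true and the imitated inputs play interchangeable roles. For a single sender, this attack goes back to Blackwell, Breiman, and Thomasian \cite{BBT60}. Ericson \cite{E85} showed that symmetrizability forces zero capacity, and Csisz\'ar and Narayan \cite{CN88} proved the reverse implication. The two-user analogues are due to Gubner \cite{G90} and to Ahlswede and Cai \cite{AC99}.

For \textit{authentication}, where the receiver may reject a transmission that has been attacked, Kosut and Kliewer \cite{KK18} identified \textit{overwritability} as the relevant obstruction. In \cite{BGKKY20}, Beemer et al.\ proposed the intermediate goal of \textit{$\gamma$ partial correction}: an attacked receiver may reject some messages, but must recover a $\gamma$ fraction of them. Koepke et al.\ \cite{KSSB24} treat this goal for $t$ users. Their main converse \cite[Theorem~III.3]{KSSB24} says that the users cannot all have positive rate if the channel is symmetrizable on more than $t-\lceil\gamma t\rceil$ of them.

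The only earlier proof of this theorem that we know is the one in \cite{KSSB24}, which follows the pattern of the classical converses \cite{E85,CN88,G90}. It expands the error probability as a sum over pairs of true and imitated message tuples, and exchanges the two. It then discards the pairs that share a message of an imitated user, counts those that remain, and regroups the sum so that the error probability reappears on the other side of the inequality.

In the present work, we replace this computation with one binary test. If the imitated users send odd messages while the adversary imitates even ones, the output has the same distribution as in the opposite case. Yet any one correctly decoded message of these users would reveal which case occurred. An odd message never equals an even one, so there are no exceptional pairs to discard or count. We obtain the full theorem, along with the statement about projections that follows it in \cite{KSSB24}. Our lower bound on the error probability is smaller than the one inside the proof in \cite{KSSB24}. The theorem needs only a positive constant, and Remark~\ref{rem:constant} shows how to recover the larger one.

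The attack we use is the classical one. Comparing two mixtures is Le Cam's method from statistics \cite{L73}, and the link between positive capacity and the separation of two inputs appears in \cite{KW62,A78}. Indistinguishable scenarios also underlie the converses for byzantine users surveyed in \cite{CDS26}. Our contribution is the use of parity classes, which are large enough for an average error bound to apply to them, and which any single decoded message tells apart. The same classes handle overwritability, for which \cite{KSSB24} omits the proof. They also give a three-user counterexample to the sufficiency of the two conditions, a question left open in \cite[Section~VI]{KSSB24}.

Section~\ref{sec:prelims} fixes the model. Section~\ref{sec:necessary} proves the two necessary conditions directly from the definitions. Section~\ref{sec:case} contains the counterexample, and we conclude in Section~\ref{sec:conclusion}.

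\section{Preliminaries}
\label{sec:prelims}

We work in the model of \cite{KSSB24}, and write $[n]:=\{1,\ldots,n\}$. A $t$-user AV-MAC, $t\geq2$, is a memoryless channel $W(y\mid x_1,\ldots,x_t,s)$ with finite input alphabets $\mathcal{X}_j$, state alphabet $\mathcal{S}$, and output alphabet $\mathcal{Y}$. A distinguished state $s_0$ means that the adversary is absent, and $\s_0:=(s_0,\ldots,s_0)$. The adversary knows the code but not the messages.

\begin{defn}
An \textit{$(M_1,\ldots,M_t,n)$ authentication code} consists of encoders $f_j:[M_j]\to\mathcal{X}_j^n$ and a decoder $\phi=(\phi_1,\ldots,\phi_t)$, where $\phi_j:\mathcal{Y}^n\to[M_j]\cup\{0\}$. The value $0$ rejects the message of user $j$.
\end{defn}

Fix $\gamma\in(0,1)$. When the message tuple $\bi$ is sent and $\bY$ is received, we say that the decoder \textit{succeeds} if $\phi_j(\bY)\in\{0,i_j\}$ for every $j$, and at least $\lceil\gamma t\rceil$ of these values are nonzero. If the state sequence is $\s_0$, success further requires $\phi(\bY)=\bi$. Let $e_\gamma(\bi,\s)$ be the probability of failure under the state sequence $\s$. The \textit{error probability} of the code is
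\begin{equation}
\eps:=\max_{\s\in\mathcal{S}^n}\ \frac{1}{M_1\cdots M_t}\sum_{\bi}e_\gamma(\bi,\s).
\end{equation}
A rate tuple $(R_1,\ldots,R_t)\in\mathbb{R}_{\geq0}^t$ is \textit{achievable} if $\eps\to0$ along some sequence of $(2^{R_1n},\ldots,2^{R_tn},n)$ codes with $n\to\infty$. The closure of the set of achievable tuples is the \textit{$\gamma$ partially correcting authentication capacity region} $\Cg$. It has \textit{empty interior} if each of its points has a zero coordinate.

For a nonempty set $J\subseteq[t]$ of users, we write a tuple of input letters as $(x,z)$, where $x$ lists the inputs of the users in $J$ and $z$ lists the rest.

\begin{defn}
The channel $W$ is \textit{$J$-symmetrizable} if some conditional distribution $P(s\mid x)$ satisfies
\begin{multline}
\label{eq:symm}
\sum_s P(s\mid x')W(y\mid x,z,s)\\
=\sum_s P(s\mid x)W(y\mid x',z,s)
\end{multline}
for all $x,x',z,y$.
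\end{defn}

\begin{defn}
The channel $W$ is \textit{$J$-overwritable} if some conditional distribution $P(s\mid x)$ satisfies
\begin{equation}
\label{eq:over}
\sum_s P(s\mid x')W(y\mid x,z,s)=W(y\mid x',z,s_0)
\end{equation}
for all $x,x',z,y$.
\end{defn}

The terms \textit{$m$-symmetrizable} and \textit{$m$-overwritable} mean that the property holds for some $J$ of size $m$.

Given $P$ and messages $\bb=(b_j)_{j\in J}$, the adversary \textit{imitates} $\bb$ by drawing its $n$ states independently, the $k$th from $P(\cdot\mid x)$, where $x$ lists the $k$th letters of the codewords $f_j(b_j)$, $j\in J$.

\section{Necessary conditions for nonempty interior}
\label{sec:necessary}

We begin with the main theorem. It contains \cite[Theorem~III.3]{KSSB24}, and shows as well that the projection of $\Cg$ onto the symmetrizable coordinates has empty interior.

\begin{thm}
\label{thm:main}
Let $\gamma\in(0,1)$, and let a $t$-user AV-MAC be $J$-symmetrizable, where $m:=|J|>t-\lceil\gamma t\rceil$. Then every code with $M_j\geq2$ for all $j\in J$ has $\eps\geq 1/(2\cdot3^m)$. Consequently, every point of $\Cg$ has $R_j=0$ for some $j\in J$, and $\Cg$ has empty interior.
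\end{thm}

\begin{proof}
Choose, uniformly and independently, a tuple $\bU$ of odd messages for the users in $J$, a tuple $\bV$ of even messages for the same users, and a tuple $\bK$ of arbitrary messages for the remaining users. Consider two experiments:
\begin{enumerate}
\item the users send $(\bU,\bK)$, and the adversary imitates $\bV$;
\item the users send $(\bV,\bK)$, and the adversary imitates $\bU$.
\end{enumerate}
Given $\bU,\bV,\bK$, the output letters are independent, and by \eqref{eq:symm} each has the same distribution in both experiments. Hence
\[
p:=\Pr\{\phi_j(\bY)\text{ is odd for some }j\in J\}
\]
is the same in both.

Success in experiment 1 produces an odd value in $J$, because at most $t-\lceil\gamma t\rceil<m$ messages are rejected. Success in experiment 2 produces none, because $0$ is even. The two failure probabilities are therefore at least $1-p$ and $p$, so one of them is at least $1/2$.

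On the other hand, each parity accounts for at least a third of $[M_j]$ when $M_j\geq2$. In either experiment, then, the tuple sent is uniform on a set $G$ with $|G|\geq3^{-m}M_1\cdots M_t$. It is also independent of the state sequence, so
\begin{equation}
\label{eq:restrict}
\Pr\{\text{failure}\}\leq\max_{\s}\frac{1}{|G|}\sum_{\bi\in G}e_\gamma(\bi,\s)\leq3^m\eps .
\end{equation}
Thus $3^m\eps\geq1/2$. A positive rate $R_j$ gives $M_j\geq2$ for large $n$, so every achievable tuple satisfies $\prod_{j\in J}R_j=0$. By continuity, so does every point of $\Cg$.
\end{proof}

Changing the first experiment gives the other necessary condition, which is stated in \cite{KSSB24} as a consequence of Theorem~III.1 and Lemma~III.2 there.

\begin{thm}
\label{thm:over}
Let $\gamma\in(0,1)$, and let a $t$-user AV-MAC be $J$-overwritable, where $m:=|J|\geq1$. Then the conclusions of Theorem~\ref{thm:main} hold.
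\end{thm}

\begin{proof}
In experiment 1, let the users send $(\bU,\bK)$ under the state sequence $\s_0$. Keep experiment 2, with $P$ now taken from \eqref{eq:over}. That identity makes the two output distributions equal. Under $\s_0$, success allows no rejections, so success in experiment 1 produces an odd value in $J$ whatever the size of $J$. The rest of the proof is unchanged.
\end{proof}

The following remark is included for comparison, and is not used elsewhere.

\begin{remark}
\label{rem:constant}
Under the hypotheses of Theorem~\ref{thm:main}, the proof in \cite{KSSB24} yields
\begin{equation}
\label{eq:half}
2\eps\geq\prod_{j\in J}\left(1-\frac{1}{M_j}\right).
\end{equation}
In our terms, it runs a separate test for each pair of tuples. Let $g(\ba,\bb)$ be the failure probability when the users send $(\ba,\bK)$ and the adversary imitates $\bb$. If $a_j\neq b_j$ for all $j\in J$, the argument above, applied to the event that $\phi_j(\bY)=a_j$ for some $j\in J$, gives $g(\ba,\bb)+g(\bb,\ba)\geq1$. The right side of \eqref{eq:half} is the proportion of such pairs. For each $\bb$, the mean of $g(\ba,\bb)$ over $\ba$ is at most $\eps$. Averaging over all pairs now gives \eqref{eq:half}.
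\end{remark}

\section{A Three-User Case Study}
\label{sec:case}

In this section, we apply the parity argument to a channel $W^*$ that escapes both theorems above when $\gamma\leq1/3$. There are three users with binary inputs, and $\mathcal{S}=\{0,1\}^3\cup\{s_0\}$. In state $s_0$, the output is the input triple $x=x_1x_2x_3$. In state $s=s_1s_2s_3$, the output is the unordered set of triples
\begin{equation}
F(x,s):=\{x_1x_2x_3,\ x_1s_2s_3,\ s_1x_2s_3,\ s_1s_2x_3\}.
\end{equation}
Triples and sets of triples count as different output symbols.

The members of $F(x,s)$ arise from $x$ by taking an even number of coordinates from $s$. The subsets of $[3]$ of even size are closed under symmetric difference. Hence, for any such subset $T$, exchanging $x_j$ with $s_j$ for all $j\in T$ leaves $F(x,s)$ unchanged.

\subsection{The necessary conditions hold}

When $0<\gamma\leq1/3$, we have $3-\lceil3\gamma\rceil=2$, so Theorem~\ref{thm:main} concerns only $m=3$. The next lemma therefore verifies both necessary conditions for these $\gamma$.

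\begin{lem}
\label{lem:conditions}
The channel $W^*$ is not $3$-symmetrizable, and it is not $m$-overwritable for any $m\in[3]$.
\end{lem}

\begin{proof}
The set $F(x,s)$ contains $x$, and any two of its members agree in some coordinate. Thus no output can arise from both of the inputs $000$ and $111$. For these inputs and $J=[3]$, the two sides of \eqref{eq:symm} are distributions on $\mathcal{Y}$ with disjoint supports, so they are unequal.

Now let $J$ be nonempty, and take distinct input triples $w,w'$ that agree outside $J$. The output $w'$ is certain under input $w'$ and state $s_0$, but impossible under input $w$ and any state. Hence \eqref{eq:over} fails.
\end{proof}

\subsection{The interior is empty}

We now use four experiments in place of two.

\begin{thm}
\label{thm:example}
Let $\gamma\in(0,1)$. Every code for $W^*$ with $M_1,M_2,M_3\geq2$ has $\eps\geq1/54$, so $\Cg$ has empty interior. In particular, the necessary conditions of Theorems~\ref{thm:main} and~\ref{thm:over} are not jointly sufficient when $t=3$ and $\gamma\leq1/3$.
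\end{thm}

\begin{proof}
For each $j\in[3]$, choose an odd message $U_j$ and an even message $V_j$, all six uniformly and independently. For each of the four sets $T\subseteq[3]$ of even size, define an experiment as follows. User $j$ sends $V_j$ if $j\in T$, and $U_j$ otherwise. The adversary uses the codeword of user $j$'s other message as the $j$th component of its state sequence. By the invariance of $F$, all four experiments have the same output $\bY$.

If $\phi(\bY)=(0,0,0)$, the decoder fails in all four. Otherwise, some $\phi_j(\bY)$ is nonzero. User $j$ sends an odd message in two experiments and an even message in the other two, so the decoder fails in at least two. The four failure probabilities thus sum to at least $2$.

In each experiment, the tuple sent is independent of the state sequence, and is uniform on at least $1/27$ of all tuples. As in \eqref{eq:restrict}, each failure probability is at most $27\eps$, and so $2\leq4\cdot27\eps$. It follows as before that $R_1R_2R_3=0$ on $\Cg$. The last assertion follows from Lemma~\ref{lem:conditions}.
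\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We derived the symmetrizability and overwritability conditions for $\gamma$ partial correction from one test, which asks whether the decoder reports an odd message for some imitated user. We also showed that, for three users and $\gamma\leq1/3$, these conditions do not guarantee nonempty interior. The example suggests that a full characterization will involve symmetries among more than two message tuples, as is the case in list decoding over AV-MACs \cite{N13}. We leave such a characterization open.

\end{document}
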